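# Low-Rank Stability in Adaptive Experiments: When Is Inverse Propensity Weighting Minimax?

Claude

*Autonomous unpublished manuscript*

## Abstract

In a sequentially randomized experiment, the inverse propensity weighted (IPW) estimator divides each outcome by its assignment probability given the past. We ask for which designs this is the best way to estimate the finite-population average treatment effect. We answer the question for every design with overlap whose assignment probabilities depend on earlier assignments and fixed covariates. Over bounded potential outcomes, IPW is asymptotically minimax among all estimators if and only if the vectors of inverse propensities lie, up to negligible error, in a non-random subspace of dimension $o(N)$. More precisely, let $\nu_N$ be their normalized nuclear norm. At every sample size, the excess of the maximum risk of IPW over the minimax risk lies between constant multiples of $\nu_N^2$ and $(\nu_N+N^{-1/2})^{2/3}$, and neither exponent can be improved. Strong design stability is sufficient for optimality, while weak design stability is neither necessary nor sufficient. IPW is asymptotically minimax under Wei's adaptive coin. Under Efron's biased coin it is not, and we give an explicit unbiased estimator that dominates it.

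## 1 Introduction

Many trials assign treatment one unit at a time, with probabilities that respond to the allocations already made. Weighting each outcome by the inverse of its conditional assignment probability turns the estimation error into a martingale. This gives unbiasedness and a simple variance formula without any model for the outcomes. Sengupta, Khamaru, Ghosh and Dasgupta [1] develop this approach for IPW and augmented IPW (AIPW) estimators under two conditions. *Strong stability* asks that the assignment probabilities converge to a constant. *Weak stability* asks only that the averages of their inverses converge to constants.

Their two examples behave differently. Under Wei's coin [2], which is strongly stable, the variance is that of fair coin tossing. Under Efron's coin [3], which is only weakly stable, the variance is larger, although each unit is treated with marginal probability one half. Is the extra variance imposed by the design, or is it a defect of the estimator? More generally, which property of a design makes the IPW variance impossible to beat?

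We give three results. First, we identify that property, which we call *low-rank stability*, and prove that it is necessary and sufficient for IPW to be asymptotically minimax. Competing estimators may be biased and nonlinear, and treatment effects may be heterogeneous. When the property fails, no sequential choice of augmentation restores optimality. Second, we relate the property to strong and weak stability. Third, for Efron's coin we construct an unbiased estimator whose variance is never larger than that of IPW, and is strictly smaller unless all outcomes after the third unit vanish.

Section 2 discusses earlier work and Section 3 sets up the problem. Section 4 states the general results, Section 5 applies them to particular designs, and Section 6 lists what remains open. Proofs are in the Supplementary Material.

## 2 Related work

Design-based theory for sequential IPW and AIPW estimators is developed in [1] and by Li and Zhao [4], who allow nonconverging propensities and general outcome predictors. That work concerns the distribution of these estimators. In superpopulation models, efficiency bounds for adaptive experiments are available; see Li and Simchi-Levi [5] and Shen et al. [6]. There one can also reduce variance by reweighting units adaptively [7]. With fixed heterogeneous outcomes, such reweighting generally changes the estimand.

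The closest minimax results are those of Sudijono, Dobriban and Tchetgen Tchetgen [8] and Hull [9], who optimize the design and the estimator jointly over bounded outcomes. Fair coin tossing is optimal, and [8] finds the second-order term of the minimax risk. Hull also bounds the risk of affine estimators under other designs. Aronow and Lopatto [10] treat minimax unbiased estimation in survey sampling. We instead take an arbitrary sequential design as given and compare IPW with all estimators under that design. Our risk lower bound uses the van Trees method [11] with a prior under which most units have no effect, as does [8]. Our prior, however, is high-dimensional and is built from the design.

Borusyak, Hull and Munro [12] study recentered instruments in a constant-effect exposure model. They show that whitening the exposure minimizes a worst-case approximate variance, whose value involves the trace of a fractional power of the exposure covariance. Whitening and matrix square roots also appear in our proofs, applied to the inverse propensities.

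Finally, the Horvitz–Thompson estimator with *marginal* inclusion probabilities is admissible among unbiased estimators [13]. Estimators based on draw-by-draw probabilities can be improved by averaging over the order of the draws [14]. That device is unavailable here, because the order of the units is fixed.

## 3 Problem Description

Unit $i\in\{1,\dots,N\}$ has fixed potential outcomes $Y_i(0),Y_i(1)$. We call the collection of all $2N$ values a *table*. The target is $\bar\tau=N^{-1}\sum_i\tau_i$, where $\tau_i=Y_i(1)-Y_i(0)$. We observe the assignments $K_i\in\{0,1\}$ and the outcomes $Y_i=Y_i(K_i)$. Let $\mathcal F_i=\sigma(K_1,\dots,K_i)$, trivial for $i\le 0$, and let $p_i=\mathbb P(K_i=1\mid\mathcal F_{i-1})$.

**Assumption 1.**

(a) Each $p_i$ is a known function of $K_1,\dots,K_{i-1}$. It may depend on $N$ and on fixed covariates, but not on the outcomes.

(b) For some $\delta\in(0,1/2]$, all $p_i$ lie in $[\delta,1-\delta]$.

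(c) For given $m_0,m_1>0$, the table belongs to $\mathcal Y_N=\{|Y_i(\ell)|\le m_\ell\text{ for all }i,\ell\}$.

Write
$$r_i(1)=\frac1{p_i},\qquad r_i(0)=\frac1{1-p_i},\qquad w_i(\ell)=\mathbf 1\{K_i=\ell\}\,r_i(\ell),\qquad \xi_i=K_i-p_i .$$
The IPW estimator is $\hat\tau_{\rm IPW}=N^{-1}\sum_i\{w_i(1)-w_i(0)\}Y_i$. Its scaled error is the martingale
$$S=N(\hat\tau_{\rm IPW}-\bar\tau)=\sum_i\xi_i\{r_i(1)Y_i(1)+r_i(0)Y_i(0)\},\tag{1}$$
so
$$\mathbb E S^2=\sum_i\Big[\{\mathbb E r_i(1)-1\}Y_i(1)^2+\{\mathbb E r_i(0)-1\}Y_i(0)^2+2Y_i(0)Y_i(1)\Big].\tag{2}$$

The *risk* of an estimator $T$ is $N\,\mathbb E(T-\bar\tau)^2$. By (2), the maximum risk of IPW over $\mathcal Y_N$ is
$$V_N=\frac1N\sum_i\mathbb E\frac{d_i^2}{p_i(1-p_i)},\qquad d_i=(1-p_i)m_1+p_im_0 .\tag{3}$$
It is at least $4m_0m_1$ and is bounded above uniformly in $N$.

In [1], a design is *strongly stable* if $p_i\to p^\star$ in probability. It is *weakly stable* if $N^{-1}\sum_i r_i(1)\to1/p_1^\star$ and $N^{-1}\sum_i r_i(0)\to1/(1-p_2^\star)$ in probability. All these limits are non-random. Under weak stability, bounded convergence gives
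$$V_N\to m_0^2\frac{p_2^\star}{1-p_2^\star}+m_1^2\frac{1-p_1^\star}{p_1^\star}+2m_0m_1 .$$
This is the conservative variance used in [1] for outcomes with second moments $m_0^2$ and $m_1^2$.

We compare $V_N$ with the minimax risk under the same design,
$$R_N=\inf_T\ \sup_{\mathcal Y_N}\ N\,\mathbb E(T-\bar\tau)^2,$$
where $T$ ranges over all functions of the observed data. An estimator is *asymptotically minimax* if its maximum risk is $R_N+o(1)$.

A statistic is *linear* if it has the form $\sum_i c_i(K_1,\dots,K_N)Y_i$. An *AIPW estimator* has the form
$$\hat\tau_{\rm IPW}-\frac1N\sum_i\xi_i\{r_i(1)f_i(1)+r_i(0)f_i(0)\},\tag{4}$$
where the predictions $f_i(\ell)$ are arbitrary functions of the first $i-1$ observations. The estimator $\hat\tau_{\rm AIPW}$ of [1] takes $f_i(\ell)=\hat Y_{i-1}(\ell)$ after initialization, where $\hat Y_k(\ell)=k^{-1}\sum_{j\le k}w_j(\ell)Y_j$.

## 4 Main Results

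Let $\Sigma_\ell$ be the $N\times N$ covariance matrix of the vector $r(\ell)=(r_1(\ell),\dots,r_N(\ell))^{\mathsf T}$, and put
$$\nu_N=\frac1N\Big(\operatorname{tr}\Sigma_0^{1/2}+\operatorname{tr}\Sigma_1^{1/2}\Big).$$
This number depends only on the design, so it can be evaluated before the experiment.

**Definition 1 (Low-rank design stability).** A sequence of designs is *low-rank stable* if $\nu_N\to0$.

Equivalently, there are non-random subspaces of dimension $o(N)$ from which $r(0)$ and $r(1)$ have mean squared distance $o(N)$. Indeed, at most $N\nu_N$ eigenvalues of $\Sigma_\ell$ exceed one, and the others sum to at most $N\nu_N$. The converse follows from Lemma 1(i)–(ii) in the Supplementary Material.

### 4.1 The IPW estimator

**Theorem 1.** *Under Assumption 1 there are constants $c,C>0$, depending only on $\delta,m_0,m_1$, such that for every $N$ and every design,*
$$c\,\nu_N^2\ \le\ V_N-R_N\ \le\ C\big(\nu_N+N^{-1/2}\big)^{2/3}.\tag{5}$$
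*Moreover, some linear unbiased estimator has maximum risk at most $V_N-c\nu_N^2$. In particular, IPW is asymptotically minimax if and only if the design is low-rank stable.*

**Remark 1.** For the right inequality, we place a small random signal in the directions in which the inverse propensities vary. If there are few such directions, the signal barely changes the individual outcomes, yet it forces every estimator to pay the IPW variance. For the left inequality, we show that IPW can be nearly Bayes only under a prior that makes the outcomes nearly unpredictable. Against such a prior, one gains by reducing the weights that happen to be large. See Section S1.1.

**Remark 2 (Both exponents are sharp).** Take $m_0=m_1=1$. By [8, Theorems 2.3 and 3.1], fair coin tossing minimizes $R_N$ over all designs and has $R_N=4-4K_AN^{-1/3}+o(N^{-1/3})$, where $K_A\approx1.617$. For that design $V_N=4$ and $\nu_N=0$. Hence the exponent $2/3$ in (5) cannot be increased.

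Next let $p_1=1/2$ and $p_i=1/2-a(2K_{i-1}-1)$ with $0<a\le1/4$. Then $V_N\le4/(1-4a^2)$, so $V_N-R_N\le16a^2/(1-4a^2)+o(1)$. Inequality (S8) with $k=1$ gives $\nu_N\ge8a(1-1/N)$. Letting $N\to\infty$ and then $a\to0$ shows that the exponent $2$ cannot be decreased.

### 4.2 AIPW estimators

Augmentation helps when outcomes are predictable, but it does not remove the loss in Theorem 1.

**Theorem 2.** *Under Assumption 1, every estimator of the form (4) has maximum risk at least $V_N$. Thus, if the design is not low-rank stable, no AIPW estimator is asymptotically minimax.*

The proof is in Section S1.2.

### 4.3 Comparison with strong and weak stability

Call a sequence of designs *forgetful* if the distant past says little about the current propensity:
$$\lim_{k\to\infty}\limsup_{N\to\infty}\frac1N\sum_i\operatorname{Var}\big(\mathbb E[p_i\mid\mathcal F_{i-k}]\big)=0 .$$

**Theorem 3.** *Suppose Assumption 1(a)–(b) holds.*

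*(a) The design is low-rank stable if either $N^{-1}\sum_i\operatorname{Var}(p_i)\to0$ or $N^{-1}\sum_{i\ge2}\mathbb E(p_i-p_{i-1})^2\to0$. In particular, strong stability implies low-rank stability.*

*(b) For every $k\ge1$,*
$$\frac1N\sum_i\mathbb E\operatorname{Var}(p_i\mid\mathcal F_{i-k})\le\frac{k\,\nu_N}{\delta}.$$

*(c) A forgetful design is low-rank stable if and only if $N^{-1}\sum_i\operatorname{Var}(p_i)\to0$.*

The proof is in Section S1.3. For a forgetful design that treats the arms symmetrically, IPW is therefore asymptotically minimax exactly when $N^{-1}\sum_i\mathbb E(p_i-1/2)^2\to0$. This is strong stability in an averaged sense. The next section shows that weak stability neither implies nor follows from low-rank stability.

## 5 Some illustrative applications

Let $D_k=\sum_{i\le k}(2K_i-1)$ denote the imbalance after $k$ assignments.

### 5.1 Wei's adaptive coin and related designs

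Let $p_1=1/2$ and $p_i=f(D_{i-1}/(i-1))$, where $f$ takes values in $[\delta,1-\delta]$. In Wei's design, $f$ is non-increasing and continuous at zero, with $f(0)=1/2$. This design is strongly stable [1, Lemma 1], so IPW is asymptotically minimax.

The same conclusion holds for *every* continuous $f$. The ratio $D_i/i$ moves by at most $2/i$ at step $i$, so the second condition in Theorem 3(a) applies.

For example, take $f(x)=\frac12+\max\{-\frac14,\min(x,\frac14)\}$. A random walk with drift $1/2$ stays above the line of slope $1/4$ forever with positive probability. Hence, with positive probability, $p_i=3/4$ for all $i\ge2$. With the same probability, $p_i=1/4$ for all $i\ge2$. This design is not weakly stable, yet IPW is asymptotically minimax.

### 5.2 Efron's biased coin

Fix $\eta\in(1/2,1)$ and put $e=2\eta-1$. Efron's design sets $p_i=\eta$, $1/2$ or $1-\eta$ according as $D_{i-1}$ is negative, zero or positive. It is weakly stable [1, Lemma 2]. The chain $D_k$ is irreducible and positive recurrent with period two. Its stationary law has $\pi(0)=e/(2\eta)$ and $\pi(\pm1)=e/(4\eta^2)$ [1, 3].

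On the event $D_{i-2}=0$ we have $\operatorname{Var}(p_i\mid\mathcal F_{i-2})=e^2/4$. Theorem 3(b) then gives $\liminf\nu_N>0$, so neither IPW nor any AIPW estimator is asymptotically minimax.

For this design the improvement can be made explicit, and it holds at every table. For $j\ge4$ define
$$I_j=\mathbf 1\{|D_{j-2}|\le1\},\qquad a_j=\mathbb E I_j,\qquad Z_j=\xi_{j-1}(I_j-a_j).$$
Fix $\lambda\in[0,1]$ and set
$$(\lambda_j,\ t_j,\ \gamma_j)=\begin{cases}\left(\lambda,\ \ \dfrac{2e}{1-a_je^2},\ \ \dfrac{2a_j(1-a_j)e^2}{(1-e^2)(1-a_je^2)}\right),& j\text{ even},\\[3mm]\left(1-\lambda,\ \ e,\ \ \dfrac{a_j(1-a_j)e^2}{2}\right),& j\text{ odd}.\end{cases}$$
Each $a_j$ lies in $(0,1)$. It tends to $e/\eta$ along even $j$ and to $e/\eta^2$ along odd $j$, and both limits lie in $(0,1)$. Thus $\gamma:=\inf_{j\ge4}\lambda_j\gamma_j$ is positive whenever $0<\lambda<1$.

**Theorem 4.** *Consider Efron's design.*

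*(a) The estimator*
$$\tilde\tau=\hat\tau_{\rm IPW}-\frac1N\sum_{j=4}^N\lambda_jt_jZ_j\,r_j(K_j)Y_j$$
*is unbiased. For every $N$ and every real table,*
$$\operatorname{Var}(\tilde\tau)\le\operatorname{Var}(\hat\tau_{\rm IPW})-\frac1{N^2}\sum_{j=4}^N\lambda_j\gamma_j\{Y_j(0)^2+Y_j(1)^2\},\tag{6}$$
*with equality when $\lambda=1$.*

*(b) Let $\tilde\tau_{\rm AIPW}$ be obtained from $\hat\tau_{\rm AIPW}$ by the same correction, with $Y_j-\hat Y_{j-2}(K_j)$ in place of $Y_j$. It is unbiased. Suppose each sequence $Y_1(\ell),Y_2(\ell),\dots$ is bounded, its running mean converges, and its running variance converges to $\sigma_\ell^2$. Then*
$$\liminf_{N\to\infty}N\{\operatorname{Var}(\hat\tau_{\rm AIPW})-\operatorname{Var}(\tilde\tau_{\rm AIPW})\}\ge\gamma(\sigma_0^2+\sigma_1^2).$$

The proof is in Section S1.4. To gauge the gain, take $\lambda=1$ and a table with no treatment effect. The variance contributed by an even-numbered unit falls by the fraction $a_j(1-a_j)e^2/(1-a_je^2)$. This tends to about 4.3% for $\eta=0.7$ and 14.7% for $\eta=0.9$.

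**Remark 3.** We use the exact variance (2) throughout. The limiting variance stated for weakly stable designs in [1, Theorem 1] needs a further condition linking outcomes and propensities, because an average of products need not converge to the product of the averages. For example, under Efron's coin with $Y_i(0)=Y_i(1)=\mathbf 1\{i\text{ even}\}$, the risk of IPW tends to $1/\{2\eta(1-\eta)\}$. The stated formula gives the smaller value $1/p_1^\star$. The limit of $V_N$ in Section 3 is unaffected.

### 5.3 A two-stage design

Definition 1 cannot be phrased in terms of the propensities themselves. Let $N=2n+n^2$. Assign the first $2n$ units by fair coins, and call the resulting signs $\zeta_1,\dots,\zeta_n,\zeta_1',\dots,\zeta_n'$. Index the remaining units by pairs $(a,b)$, and treat unit $(a,b)$ with probability $1/2+(\zeta_a+\zeta_b')/8$.

The propensity vector lies in a fixed subspace of dimension $2n+1=o(N)$. However, the products $\zeta_a\zeta_b'$ are centered and orthonormal, and $\mathbb E[\zeta_a\zeta_b'\,r_{(a,b)}(\ell)]=1/3$. Lemma 1(iii) gives $\nu_N\ge2n^2/(3N)\to2/3$. So IPW is not asymptotically minimax, even though all adaptation ends after a vanishing fraction of the units.

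## 6 Discussion

The IPW variance is an information bound exactly when the randomness of the inverse propensities is confined to $o(N)$ directions. Propensities that converge or drift slowly satisfy this condition. Propensities that keep reacting to recent assignments do not, and then part of the IPW variance can be removed without introducing bias.

Three questions remain open. We have not determined the limiting value of $R_N$ when low-rank stability fails, even for Efron's coin, and we do not claim that the estimator in Theorem 4 is minimax. We have not treated outcome-dependent assignment, where $\Sigma_\ell$ depends on the unknown table. Finally, our results concern mean squared error, and a corresponding characterization for the length of confidence intervals would be useful.

## References

1. S. Sengupta, K. Khamaru, S. Ghosh and T. Dasgupta. Design stability in adaptive experiments: Implications for treatment effect estimation. arXiv:2510.22351, 2025.
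2. L. J. Wei. The adaptive biased coin design for sequential experiments. *Ann. Statist.* 6:92–100, 1978.
3. B. Efron. Forcing a sequential experiment to be balanced. *Biometrika* 58:403–417, 1971.
4. X. Li and A. Zhao. Design-based theory for causal inference from adaptive experiments. arXiv:2602.21998, 2026.
5. J. Li and D. Simchi-Levi. Semiparametric efficiency in sequential experiments: Characterization and design via average propensity. arXiv:2606.31190, 2026.
6. Z. Shen, H. Zenati, N. Kallus, A. Gretton, K. Khamaru and A. Bibaut. Efficient inference after directionally stable adaptive experiments. arXiv:2602.21478, 2026.
7. V. Hadad, D. A. Hirshberg, R. Zhan, S. Wager and S. Athey. Confidence intervals for policy evaluation in adaptive experiments. *Proc. Natl. Acad. Sci.* 118, 2021.
8. T. Sudijono, E. Dobriban and E. Tchetgen Tchetgen. Sharp minimax theory for randomized experiments. arXiv:2608.13822, 2026.
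9. P. Hull. Robust experimental design and estimation with bounded potential outcomes. arXiv:2608.09812, 2026.
10. P. M. Aronow and P. Lopatto. Minimax unbiased estimation for finite populations with bounded outcomes. arXiv:2605.20572, 2026.
11. R. D. Gill and B. Y. Levit. Applications of the van Trees inequality: A Bayesian Cramér–Rao bound. *Bernoulli* 1:59–79, 1995.
12. K. Borusyak, P. Hull and E. Munro. Robust signal maximization in spillover experiments. arXiv:2607.18601, 2026.
13. V. P. Godambe and V. M. Joshi. Admissibility and Bayes estimation in sampling finite populations, I. *Ann. Math. Statist.* 36:1707–1722, 1965.
14. M. N. Murthy. Ordered and unordered estimators in sampling without replacement. *Sankhyā* 18:379–390, 1957.
15. M. Sion. On general minimax theorems. *Pacific J. Math.* 8:171–176, 1958.

# Supplementary Material

Below, $c$ and $C$ denote positive constants that depend only on $\delta,m_0,m_1$ and may change from line to line. We write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms. For a random vector $X$, put $\|X\|_*=\operatorname{tr}\{(\mathbb E XX^{\mathsf T})^{1/2}\}$. Lemmas 1 and 2 are in Section S2.

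## S1 Proofs of Theorems

### S1.1 Proof of Theorem 1 (Two-sided bound)

By rescaling, assume $m_0,m_1\le1$. Write $Y_i(\ell)=m_\ell z_i(\ell)$ and $\Delta_i=z_i(1)-z_i(0)$. Whenever the table is drawn from a prior, it is independent of the assignments, by Assumption 1(a).

#### The right inequality in (5)

**The prior.** Define $h_i(1)=d_i/p_i$ and $h_i(0)=-d_i/(1-p_i)$. Then $|h_i(\ell)|\le1/\delta$, and (3) gives
$$\sum_i\mathbb E\,h_i(K_i)^2=\sum_i\mathbb E\{m_1h_i(1)-m_0h_i(0)\}=NV_N.\tag{S1}$$
Let
$$Q_\ell=\big\{\mathbb E\,h(\ell)h(\ell)^{\mathsf T}+N^{-1}I\big\}^{1/2},\qquad\rho=N^{-1}(\operatorname{tr}Q_0+\operatorname{tr}Q_1).$$
We have $h_i(1)=m_1r_i(1)+m_0-m_1$ and $h_i(0)=-m_0r_i(0)+m_0-m_1$. Splitting $h(\ell)$ into its centered part and its mean, Lemma 1(i) gives $\|h(\ell)\|_*\le\operatorname{tr}\Sigma_\ell^{1/2}+\sqrt N/\delta$. Also $\operatorname{tr}Q_\ell\le\|h(\ell)\|_*+\sqrt N$. Hence
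$$\rho\le\nu_N+CN^{-1/2}\le C,\tag{S2}$$
where the last bound uses Lemma 1(ii).

Fix $s>0$. Draw independent vectors $\theta(\ell)\sim\mathcal N(0,sQ_\ell)$ for $\ell=0,1$, and put $\mu_i(\ell)=\tanh\theta_i(\ell)$. Note that $\sum_{i,\ell}\mathbb E\,\theta_i(\ell)^2=Ns\rho$.

Draw also independent variables $\upsilon_i$, uniform on $[-1,1]$. Set $z_i(\ell)=1$ if $\upsilon_i\le\mu_i(\ell)$, and $z_i(\ell)=-1$ otherwise. The resulting table lies in $\mathcal Y_N$. Given $\theta$, the units are independent, $z_i(\ell)$ has mean $\mu_i(\ell)$, and $|\Delta_i|$ has mean $|\mu_i(1)-\mu_i(0)|$.

**The score.** The joint density of $\theta$ and the data is
$$F=\phi(\theta)\,P(K_1,\dots,K_N)\prod_i\frac{\exp\{z_i(K_i)\theta_i(K_i)\}}{2\cosh\theta_i(K_i)},$$
where $\phi$ is the Gaussian prior density and $P$ is the mass function of the design. With the data held fixed, let $\partial=\sum_{i,\ell}h_i(\ell)\,\partial/\partial\theta_i(\ell)$, and set
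$$G=-\partial\log F=\frac1s\sum_\ell h(\ell)^{\mathsf T}Q_\ell^{-1}\theta(\ell)-\sum_ih_i(K_i)\{z_i(K_i)-\mu_i(K_i)\}.$$
The data take finitely many values and $F$ has Gaussian tails. Integration by parts therefore gives $\mathbb E[\varphi G]=\mathbb E[\partial\varphi]$ for every function $\varphi$ of $\theta$ and the data that is smooth with bounded gradient in $\theta$.

Taking $\varphi=T$ shows that $\mathbb E[TG]=0$ for every estimator $T$. Taking $\varphi=G$ and using (S1),
$$\mathbb EG^2=\frac1s\sum_\ell\mathbb E\,h(\ell)^{\mathsf T}Q_\ell^{-1}h(\ell)+\sum_i\mathbb E\big[h_i(K_i)^2\{1-\mu_i(K_i)^2\}\big]\le\frac{N\rho}s+NV_N .$$
Finally take $\varphi=\psi:=\mathbb E[N\bar\tau\mid\theta]=\sum_i\{m_1\mu_i(1)-m_0\mu_i(0)\}$. By (S1) and $|\tanh x|\le|x|$,
$$\mathbb E[\psi G]\ge NV_N-\frac1\delta\sum_{i,\ell}\mathbb E\,\mu_i(\ell)^2\ge NV_N-\frac{Ns\rho}\delta .$$

**From $\psi$ to the finite-population target.** Averaging over the assignments shows that $\mathbb E[G\mid\theta,z]$ equals $-\sum_i(\mathbb Ed_i)\Delta_i$ plus a function of $\theta$. Since $0<d_i\le1$ and $|\tau_i|\le2$,
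$$\mathbb E[(N\bar\tau-\psi)G]=-\sum_i(\mathbb Ed_i)\,\mathbb E\operatorname{Cov}(\tau_i,\Delta_i\mid\theta)\ge-4\sum_i\mathbb E|\theta_i(1)-\theta_i(0)|\ge-4N\sqrt{s\rho}.$$

Apply $x^2\ge2xG-G^2$ with $x=N(\bar\tau-T)$ and combine the last three displays. The prior average of the risk of any $T$ is at least
$$V_N-\frac{2s\rho}\delta-8\sqrt{s\rho}-\frac\rho s .$$
The choice $s=\rho^{1/3}$ yields $V_N-R_N\le9\rho^{2/3}+2\rho^{4/3}/\delta$. Together with (S2), this proves the right inequality.

#### The left inequality in (5)

Fix any prior on the vertices of $\mathcal Y_N$, so that $z_i(\ell)=\pm1$, and write $u=z(1)$. Expectations now include this prior. Define
$$\mathcal E=NV_N-\inf_T\mathbb E\{N(T-\bar\tau)\}^2,$$
where the infimum is over linear unbiased estimators. We will show that $\mathcal E\ge cN\nu_N^2$.

**Step 1: two consequences of the definition.** On the vertices, (2) reads $\mathbb ES^2=NV_N-m_0m_1\mathbb E|\Delta|^2$. Since IPW is linear and unbiased,
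$$0\le\mathbb E|\Delta|^2\le C\mathcal E.\tag{S3}$$
Next let $U$ be a linear statistic with mean zero at every table. Then $\hat\tau_{\rm IPW}-tU/N$ is linear and unbiased, so $\mathbb E(S-tU)^2\ge NV_N-\mathcal E\ge\mathbb ES^2-\mathcal E$. Thus $2t\,\mathbb E[SU]\le\mathcal E+t^2\,\mathbb EU^2$ for all $t$. Choosing $t$ to be a small constant gives, for any $x\ge0$,
$$\mathbb E[SU]\ge cx-C\mathcal E\ \ \text{and}\ \ \mathbb EU^2\le C(x+\mathcal E)\quad\Longrightarrow\quad x\le C'\mathcal E,\tag{S4}$$
where $C'$ depends only on $c$ and $C$.

**Step 2: correlations between outcomes are controlled by $\mathcal E$.** The statistics $\hat u_j=w_j(1)u_j$ are linear. They satisfy $\mathbb E\hat u_j^2\le1/\delta$ and, for $i\ne j$,
$$\mathbb E[\hat u_i\hat u_j]=\mathbb E[\hat u_iu_j]=\mathbb E[u_iu_j].$$
Let $W$ have off-diagonal entries $\mathbb E[u_iu_j]$ and diagonal entries $\kappa=1+1/\delta$. Then $W\succeq I+\mathbb E\hat u\hat u^{\mathsf T}$. With the subscript $<j$ denoting the indices $1,\dots,j-1$, set
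$$b_j=W_{<j,<j}^{-1}W_{<j,j},\qquad H_j=b_j^{\mathsf T}\hat u_{<j},\qquad s_j=b_j^{\mathsf T}W_{<j,j},\qquad\Pi=\sum_js_j,$$
where $H_1=s_1=0$. Then $\mathbb E[H_ju_j]=s_j$ and $\mathbb EH_j^2\le s_j$. The Schur complements $\kappa-s_j$ are at least one, and their product is $\det W$. Hence
$$-\log\det(W/\kappa)=\sum_j\log\frac\kappa{\kappa-s_j}\le\Pi .$$

Take $U=\sum_j\xi_jH_j/d_j$, which is linear and has mean zero at every table. We have $\mathbb EU^2\le C\Pi$. By (1), and because $0<p_jm_0/d_j<1$,
$$\mathbb E[SU]=\sum_j\mathbb E\Big[H_j\Big(u_j-\frac{p_jm_0}{d_j}\Delta_j\Big)\Big]\ge\frac\Pi2-\frac12\mathbb E|\Delta|^2 .$$
So (S3) and (S4) give $\Pi\le C\mathcal E$.

Now let $B$ be any non-random matrix with zero diagonal, and let $\varepsilon>0$ satisfy $\varepsilon\|B\|\le1/2$. Lemma 2, applied to $W/\kappa$ and $\varepsilon(B+B^{\mathsf T})/2$, yields
$$|\mathbb E\,u^{\mathsf T}Bu|\le C\big(\varepsilon\|B\|_F^2+\mathcal E/\varepsilon\big).\tag{S5}$$

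**Step 3: sequential whitening of the inverse propensities.** Let $I+\Sigma_1=LL^{\mathsf T}$ be the Cholesky factorization, and put
$$M=L^{-1}\{r(1)-\mathbb Er(1)\},\qquad A=\mathbb EMM^{\mathsf T}=L^{-1}\Sigma_1L^{-\mathsf T}.$$
Because $L$ is lower triangular, $M_j$ is $\mathcal F_{j-1}$-measurable. Also $\mathbb EM=0$ and $0\preceq A\preceq I$. Since $L^{-1}\Sigma_1=L^{\mathsf T}-L^{-1}$,
$$g_j:=\mathbb E[M_jr_j(1)]=L_{jj}-L_{jj}^{-1}.$$
We have $L_{jj}\ge1$, so $g_j\ge2\log L_{jj}$. Writing $g=\sum_jg_j$, we obtain
$$g\ge\log\det(I+\Sigma_1)\ge\operatorname{tr}\{\Sigma_1(I+\Sigma_1)^{-1}\}=\operatorname{tr}A.\tag{S6}$$
The off-diagonal part of $A$ has operator norm at most one and squared Frobenius norm at most $\operatorname{tr}A$. Hence (S5) with $\varepsilon=1/2$ gives
$$\mathbb E\,u^{\mathsf T}Au\le C(g+\mathcal E).\tag{S7}$$

**Step 4: perturbing the weights.** Now take
$$U=\sum_jM_j\hat u_j=M^{\mathsf T}u+\sum_jM_ju_jr_j(1)\xi_j .$$
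This is linear and has mean zero at every table. The last sum is a martingale, so (S6) and (S7) give
$$\mathbb EU^2\le2\,\mathbb E\,u^{\mathsf T}Au+\frac2\delta\operatorname{tr}A\le C(g+\mathcal E).$$

Let $B_\ell=\mathbb E[M\{w(\ell)-\mathbf 1\}^{\mathsf T}]$. Its diagonal is zero because $M_j$ is $\mathcal F_{j-1}$-measurable. The covariance matrix of $w(\ell)$ is diagonal with entries at most $1/\delta$, so Cauchy–Schwarz gives $B_\ell B_\ell^{\mathsf T}\preceq A/\delta$. Thus $B=m_1B_1-m_0B_0$ has zero diagonal, $\|B\|\le C$ and $\|B\|_F^2\le Cg$.

At a fixed table, $\mathbb E[MS]=B_1Y(1)-B_0Y(0)=Bu+m_0B_0\Delta$. Also at a fixed table, the covariance of $S$ with the martingale part of $U$ is
$$\sum_ju_j\,\mathbb E\big[M_j\{(r_j(1)-1)Y_j(1)+Y_j(0)\}\big]=m_1g .$$
Averaging over the prior,
$$\mathbb E[SU]=m_1g+\mathbb E\,u^{\mathsf T}Bu+m_0\,\mathbb E\,u^{\mathsf T}B_0\Delta .$$
By (S5) with a small constant $\varepsilon$, the second term has absolute value at most $m_1g/4+C\mathcal E$. By (S3) and (S7), the third has absolute value at most
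$$\big(\delta^{-1}\,\mathbb E\,u^{\mathsf T}Au\cdot\mathbb E|\Delta|^2\big)^{1/2}\le C\sqrt{(g+\mathcal E)\mathcal E}\le m_1g/4+C\mathcal E .$$
Therefore $\mathbb E[SU]\ge m_1g/2-C\mathcal E$, and (S4) gives $g\le C\mathcal E$.

**Step 5: conclusion.** Cauchy–Schwarz on the eigenvalues of $\Sigma_1$, followed by (S6), gives
$$\big(\operatorname{tr}\Sigma_1^{1/2}\big)^2\le\operatorname{tr}(I+\Sigma_1)\,\operatorname{tr}A\le CN\mathcal E .$$
Exchanging the arms gives the same bound for $\Sigma_0$. Hence $\mathcal E\ge cN\nu_N^2$ for every prior on the vertices.

The linear unbiased estimators form a finite-dimensional affine space. The risk of each is convex in the table, so it is maximized at a vertex. The prior average of the risk is continuous and convex in the estimator, and linear in the prior, which ranges over a compact simplex. The minimax theorem [15] therefore allows the infimum and the maximum to be exchanged. The infimum of the maximum risk over linear unbiased estimators is thus at most $V_N-c\nu_N^2$. After halving $c$, some estimator meets this bound, and IPW does so when $\nu_N=0$. ∎

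### S1.2 Proof of Theorem 2 (AIPW estimators)

Let $Y_i(\ell)=m_\ell z_i$, where the $z_i$ are independent fair signs. Put $J_i=r_i(1)f_i(1)+r_i(0)f_i(0)$. The error of (4), multiplied by $N$, is
$$\sum_i\xi_i\Big\{\frac{d_iz_i}{p_i(1-p_i)}-J_i\Big\}.$$
The terms are orthogonal, and $z_i$ is independent of $(p_i,J_i)$. The mean square therefore equals $NV_N+\sum_i\mathbb E[p_i(1-p_i)J_i^2]$. So the prior average of the risk, and hence the maximum risk, is at least $V_N$. The second assertion follows from Theorem 1. ∎

### S1.3 Proof of Theorem 3 (Comparison of stability conditions)

Fix $\ell$, and write $r=r(\ell)$ and $X=r-\mathbb Er$, so that $\|X\|_*=\operatorname{tr}\Sigma_\ell^{1/2}$. The map $p_i\mapsto r_i$ is $\delta^{-2}$-Lipschitz, and its inverse is $1$-Lipschitz.

**(a)** Lemma 1(ii) gives $\|X\|_*^2\le N\delta^{-4}\sum_i\operatorname{Var}(p_i)$, which handles the first condition. Strong stability implies that condition by bounded convergence.

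For the second condition, divide the units into consecutive blocks of length $b$, the last possibly shorter. Let $r'$ be constant on each block and equal there to the first value of $r$ in that block. Then $r'$ lies in a fixed subspace of dimension $\lceil N/b\rceil$, and $|r-r'|^2\le b^2\sum_{i\ge2}(r_i-r_{i-1})^2$. By Lemma 1(i)–(ii),
$$\frac{\|X\|_*}N\le\frac1\delta\sqrt{\frac{\lceil N/b\rceil}N}+\frac b{\delta^2}\Big\{\frac1N\sum_{i\ge2}\mathbb E(p_i-p_{i-1})^2\Big\}^{1/2}.$$
Let $N\to\infty$ and then $b\to\infty$.

**(b)** Put $x_{ik}=\mathbb E[r_i\mid\mathcal F_{i-k}]-\mathbb E[r_i\mid\mathcal F_{i-k-1}]$. For fixed $k\ge1$ these variables are orthogonal in $i$, and $\mathbb E[x_{ik}X_i]=\mathbb Ex_{ik}^2$. Normalizing the nonzero ones and applying Lemma 1(iii) gives
$$\sum_i(\mathbb Ex_{ik}^2)^{1/2}\le\operatorname{tr}\Sigma_\ell^{1/2}.\tag{S8}$$
Since $|x_{ij}|\le1/\delta$,
$$\sum_i\mathbb E\operatorname{Var}(p_i\mid\mathcal F_{i-k})\le\sum_i\mathbb E\operatorname{Var}(r_i\mid\mathcal F_{i-k})=\sum_{j=1}^{k-1}\sum_i\mathbb Ex_{ij}^2\le\frac{kN\nu_N}\delta .$$

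**(c)** Sufficiency is part (a). For necessity, average the identity
$$\operatorname{Var}(p_i)=\mathbb E\operatorname{Var}(p_i\mid\mathcal F_{i-k})+\operatorname{Var}(\mathbb E[p_i\mid\mathcal F_{i-k}])$$
over $i$ and apply (b). Then let $N\to\infty$, followed by $k\to\infty$. ∎

### S1.4 Proof of Theorem 4 (Efron's coin)

**(a)** Exchanging the two arms preserves the law of the design. It fixes $I_j$, changes the sign of $Z_j$, sends $p_i$ to $1-p_i$, and exchanges $r_j(0)$ with $r_j(1)$. Consequently $\mathbb E[(I_j-a_j)p_{j-1}]=0$, and we may define
$$\beta_j=\mathbb E[Z_jr_j(1)]=-\mathbb E[Z_jr_j(0)],\qquad\omega_j=\mathbb E[Z_j^2r_j(1)]=\mathbb E[Z_j^2r_j(0)]=\frac12\,\mathbb E\frac{Z_j^2}{p_j(1-p_j)} .$$

Let $q_j=Y_j(0)^2+Y_j(1)^2$ and
$$U_j=Z_jr_j(K_j)Y_j=Z_j\{Y_j(1)+Y_j(0)\}+Z_j\xi_j\{r_j(1)Y_j(1)-r_j(0)Y_j(0)\}.$$
The variable $U_j$ is $\mathcal F_j$-measurable and $\mathbb E[U_j\mid\mathcal F_{j-2}]=0$. So $\tilde\tau$ is unbiased, and distinct $U_j$ with indices of the same parity are orthogonal. By (1),
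$$\mathbb E[SZ_j]=\mathbb E\big[(I_j-a_j)\{(1-p_{j-1})Y_{j-1}(1)+p_{j-1}Y_{j-1}(0)\}\big]=0 .$$
It follows that
$$\mathbb E[SU_j]=\mathbb E\big[Z_j\{(r_j(1)-1)Y_j(1)^2-(r_j(0)-1)Y_j(0)^2\}\big]=\beta_jq_j .$$
Also $\mathbb EU_j^2=\omega_jq_j$. Hence, with sums restricted to one parity,
$$\mathbb E\Big(S-\sum_jt_jU_j\Big)^2=\mathbb ES^2-\sum_j(2t_j\beta_j-t_j^2\omega_j)\,q_j.\tag{S9}$$

*Even $j$.* Here $I_j=\mathbf 1\{D_{j-2}=0\}$ and $p_j(1-p_j)=(1-e^2)/4$. Direct calculation gives
$$\mathbb E[\xi_{j-1}r_j(1)\mid\mathcal F_{j-2}]=\frac{e\,I_j}{1-e^2},\qquad\mathbb EZ_j^2=\frac{a_j(1-a_j)^2+(1-a_j)a_j^2(1-e^2)}4 .$$
Thus
$$\beta_j=\frac{a_j(1-a_j)e}{1-e^2},\qquad\omega_j=\frac{a_j(1-a_j)(1-a_je^2)}{2(1-e^2)} .$$
So $t_j=\beta_j/\omega_j$ and $2t_j\beta_j-t_j^2\omega_j=\gamma_j$.

*Odd $j$.* Here $p_{j-1}(1-p_{j-1})=\eta(1-\eta)\le p_j(1-p_j)$, so $\omega_j\le a_j(1-a_j)/2$. Only the events $D_{j-2}=\pm1$ contribute to $\beta_j$, and each has probability $a_j/2$. Therefore
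$$\beta_j=\frac{a_j(1-a_j)}2\,\eta(1-\eta)\Big\{\Big(\frac1{1-\eta}-2\Big)+\Big(2-\frac1\eta\Big)\Big\}=\frac{a_j(1-a_j)e}2 ,$$
and $2t_j\beta_j-t_j^2\omega_j\ge\gamma_j$.

Equation (S9) now gives (6) with equality for $\lambda=1$, and as an inequality for $\lambda=0$. Convexity of the variance gives it for all $\lambda\in[0,1]$.

**(b)** Since $\hat Y_{j-2}(\ell)$ is $\mathcal F_{j-2}$-measurable, the $j$th correction term still has conditional mean zero given $\mathcal F_{j-2}$. This proves unbiasedness.

Let $\bar Y_\ell$ be the limiting mean in arm $\ell$. The statistic $\hat Y_k(\ell)$ is unbiased for the mean of the first $k$ potential outcomes in that arm, and has variance $O(1/k)$. Hence $\mathbb E\{\hat Y_k(\ell)-\bar Y_\ell\}^2\to0$.

Replace every $\hat Y_k(\ell)$ by $\bar Y_\ell$ in both estimators. The change in each consists of at most three sums of orthogonal terms: one from the augmentation and one from each parity of the correction. Its mean square is therefore $o(1/N)$.

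After the replacement, the two errors are exactly those of $\hat\tau_{\rm IPW}$ and $\tilde\tau$ on the centered table $Y_i(\ell)-\bar Y_\ell$. Both have variance $O(1/N)$, so the replacement changes each variance by $o(1/N)$. Applying (6) to the centered table finishes the proof. ∎

## S2 Proofs of Auxiliary Lemmas

Both lemmas are standard matrix facts, included for completeness.

**Lemma 1.** *Let $X,X',M$ be random vectors in $\mathbb R^N$ on a finite probability space.*

*(i) $\|X+X'\|_*\le\|X\|_*+\|X'\|_*$.*

*(ii) If $X$ takes values in a fixed subspace of dimension $d$, then $\|X\|_*^2\le d\,\mathbb E|X|^2$.*

*(iii) If $\mathbb EMM^{\mathsf T}\preceq I$, then $\mathbb E[M^{\mathsf T}X]\le\|X\|_*$.*

*Proof.* Associate with $X$ the matrix whose columns are $\sqrt{\mathbb P(\omega)}\,X(\omega)$, one for each sample point $\omega$. Its nuclear norm is $\|X\|_*$ and its squared Frobenius norm is $\mathbb E|X|^2$. Part (i) is the triangle inequality. Part (ii) is Cauchy–Schwarz applied to at most $d$ nonzero singular values. Part (iii) is the duality between the nuclear and operator norms. ∎

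**Lemma 2.** *Let $\Omega$ be positive definite with unit diagonal. Let $B$ be symmetric with zero diagonal and $\|B\|\le1/2$. Then*
$$|\operatorname{tr}(B\Omega)|\le\|B\|_F^2-\log\det\Omega .$$

*Proof.* The eigenvalues of $(I-B)\Omega$ are positive, so the inequality $\log x\le x-1$ gives
$$\log\det(I-B)+\log\det\Omega\le\operatorname{tr}\{(I-B)\Omega\}-N=-\operatorname{tr}(B\Omega).$$
For $|x|\le1/2$ we have $-\log(1-x)\le x+x^2$. Since $\operatorname{tr}B=0$, it follows that $-\log\det(I-B)\le\|B\|_F^2$. This bounds $\operatorname{tr}(B\Omega)$ from above. Replacing $B$ by $-B$ gives the bound from below. ∎
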